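# How many particles does the particle marginal Metropolis–Hastings sampler need in a well-specified model?

Claude

*Autonomous unpublished manuscript*

**Summary.** The particle marginal Metropolis–Hastings sampler converges for every number $N$ of particles, but existing proofs that $N$ need only grow linearly with the number $T$ of observations impose stability conditions which many models fail. We replace these conditions by a measure of information when the parameter and the data are drawn from the Bayesian model being fitted. For any state space model and every $N$, the Kullback–Leibler divergence that measures the noise in the sampler is then on average at most $V/N$, where $V$ is the mean asymptotic variance of the relative likelihood estimate. This gives non-asymptotic bounds on the acceptance rate and, if the idealized marginal chain has a spectral gap, on the error of ergodic averages. With multinomial resampling and $N\ge T$, the noise at equilibrium is bounded in probability if and only if $S/N$ is, where $S$ is a sum of $T$ density ratios along the latent path. We also prove the log-normal limit law of the bootstrap likelihood estimate for stationary ergodic models with known parameter and uniformly integrable ratios.

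*Keywords:* Markov chain Monte Carlo methods; Martingales; Pseudo-marginal algorithms; Sequential Monte Carlo methods; State space models

## 1. Introduction

The particle marginal Metropolis–Hastings (PMMH) sampler of Andrieu *et al.* (2010) replaces the likelihood in a Metropolis–Hastings ratio by a sequential Monte Carlo (SMC) estimate. Their main result for this sampler, theorem 4, shows that it has the correct invariant distribution and converges for any number $N$ of particles. The theorem gives no rate, so it does not say how large $N$ should be. Their theorem 1 supports taking $N$ proportional to the number $T$ of observations, but under two-sided bounds on the weights and proposal densities which fail in both of their examples. Later work has weakened these bounds. However, every proof of linear scaling known to us for dependent latent states assumes some form of stability of the model.

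We give a quantitative version of their theorem 4 which assumes no mixing, ergodicity or compactness of the latent process and no bound on the weights. It is a statement about typical data: we suppose that the parameter and the observations are drawn from the model. Under this hypothesis the error of the likelihood estimate is the final value of two different martingales. One reveals the particles when all the data are known, and the other reveals data and particles together. The first has an explicit variance, and the running maximum of the second controls the factor in that variance for which stability is usually needed. The same structure gives a converse when $N\ge T$, and a log-normal limit law for stationary models.

Section 2 recalls the algorithm and defines the two quantities that govern it, and Section 3 evaluates them in examples. The theorems are stated in Section 4, which also shows that the hypothesis on the data cannot simply be dropped. Earlier work is discussed in Section 5. Calculations and proofs are in the appendices.

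## 2. Inference in state space models

### 2.1. State space models

The parameter $\theta$ has a proper prior distribution. Given $\theta$, the latent process $\{X_n\}$ is a Markov chain on a standard Borel space $\mathcal X$, with initial law $f_1$ and transitions $f_n(\mathrm dx_n|x_{n-1})$. These need not have densities. The observations are conditionally independent with densities $g_n(y_n|x_n)$. We often omit $\theta$ from the notation, and we write $\pi$ for the posterior law of $(\theta,X_{1:T})$ and for its marginals.

### 2.2. The particle marginal Metropolis–Hastings sampler

The SMC algorithm uses proposals $M_n(\mathrm dx_n|x_{n-1},y_n)$, subject only to the usual support condition.

*Assumption 1.* The measure $g_n(y_n|x_n)f_n(\mathrm dx_n|x_{n-1})$ has a density $w_n$ with respect to $M_n(\mathrm dx_n|x_{n-1},y_n)$.

The bootstrap filter has $M_n=f_n$ and $w_n=g_n$. We use multinomial resampling. Thus, at time $n$, paths $\xi_n^1,\dots,\xi_n^N\in\mathcal X^n$ are drawn independently from

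$$\zeta_n(\mathrm dx_{1:n})=\sum_{k=1}^N W_{n-1}^k\,\delta_{\xi_{n-1}^k}(\mathrm dx_{1:n-1})\,M_n(\mathrm dx_n|x_{n-1},y_n),$$

where $\zeta_1=M_1$ and the normalized weights are $W_n^k\propto w_n(\xi_n^k)$. They are taken to be uniform if all weights vanish. With $m_n$ the empirical measure of these paths, the likelihood estimate is $\hat p_\theta(y_{1:n})=\prod_{j\le n}m_j(w_j)$. Finally, one path $X^*$ is selected with probabilities $W_T^k$. Let $U$ collect all the variables generated, let $\psi_\theta$ be its law and put

$$R=\hat p_\theta(y_{1:T})/p_\theta(y_{1:T}).$$

The PMMH sampler proposes $\theta'\sim q(\cdot|\theta)$ and $U'\sim\psi_{\theta'}$, and accepts with the Metropolis–Hastings probability computed from $\hat p$. By theorem 4 of Andrieu *et al.* (2010), it is a Metropolis–Hastings chain with target

$$\tilde\pi^N(\mathrm d\theta,\mathrm du)=R\,\pi(\mathrm d\theta)\,\psi_\theta(\mathrm du),$$

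under which $(\theta,X^*)\sim\pi$. The *idealized chain* is the chain on $\theta$ that uses the exact likelihood.

*Assumption 2.* The variables $(\theta,X_{1:T},Y_{1:T})$ are drawn from the model of Section 2.1.

We write $\mathbb P$ for the joint law of these variables and of an SMC run $U$ on $(\theta,Y_{1:T})$. We write $\tilde{\mathbb P}=R\,\mathbb P$, with expectation $\tilde{\mathbb E}$. Given the data, the law of $(\theta,U)$ under $\tilde{\mathbb P}$ is $\tilde\pi^N$, the equilibrium law of the sampler.

### 2.3. Two measures of difficulty

With infinitely many particles, the paths at time $n$ would have law

$$\eta_n(\mathrm dx_{1:n})=p_\theta(\mathrm dx_{1:n-1}|y_{1:n-1})\,M_n(\mathrm dx_n|x_{n-1},y_n).$$

The density of the smoothing law $p_\theta(\mathrm dx_{1:n}|y_{1:T})$ with respect to $\eta_n$ is

$$a_n(x_{1:n})=\frac{w_n(x_{1:n})\,p_\theta(y_{n+1:T}|x_n)}{p_\theta(y_{n:T}|y_{1:n-1})}.\tag{1}$$

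Evaluating these densities along the true latent path, we define

$$S=\sum_{n=1}^Ta_n(X_{1:n}),\qquad V=\mathbb E(S)-T=\mathbb E\Big\{\sum_{n=1}^T\operatorname{var}_{\eta_n}(a_n)\Big\}.\tag{2}$$

Neither depends on $N$. The last sum is the variance in the classical central limit theorem for $\sqrt N(R-1)$ at fixed $T$ (Del Moral, 2004). For the bootstrap filter, $a_n$ depends on the path only through $x_n$, and $\mathbb E\{\operatorname{var}_{\eta_n}(a_n)\}$ is the $\chi^2$-information between $X_n$ and $Y_{n:T}$ given $\theta$ and $Y_{1:n-1}$.

Section 4 shows that $N\gg V$ suffices, that $N\gg S$ suffices, and that the sampler fails if $N+T\ll S$.

## 3. Applications

Here we use the bootstrap filter and fix $\theta$. If $S/b_T$ is bounded in probability for each $\theta$ then, by dominated convergence, it is so under any proper prior. The proofs are in Appendix A.

### 3.1. Linear scaling without ergodicity

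*Proposition 1.*

(a) If $\mathcal X$ is finite, then $V\le(|\mathcal X|-1)T$. If the transitions have densities and $\iint\sup_x\{g_n(y|x)f_{n+1}(x'|x)\}\,\mathrm dy\,\mathrm dx'\le\ell$ for all $n$, then $V\le(\ell-1)T$.

(b) Consider a time homogeneous linear Gaussian model with non-singular initial and noise covariances. Let $P_{n|k}=\operatorname{cov}(X_n|Y_{1:k})$. Then
$$V=\sum_{n=1}^T\Big(\frac{\det P_{n|n-1}}{\det P_{n|T}}-1\Big).$$
If $P_{n|n-1}$ is bounded in $n$, then $V=O(T)$ and the variables $a_n(X_n)$ are uniformly integrable.

Part (a) needs no lower bounds on $f_n$ or $g_n$. Part (b) covers all such models that are detectable, including those with random-walk or explosive components. Creal and Koopman asked about random-walk components in the discussion of Andrieu *et al.* (2010).

### 3.2. The two examples of Andrieu *et al.* (2010)

Their first model is

$$X_n=\frac{X_{n-1}}2+\frac{25X_{n-1}}{1+X_{n-1}^2}+8\cos(1.2n)+\varepsilon_n,\qquad Y_n=\frac{X_n^2}{20}+\varepsilon_n',\tag{3}$$

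with Gaussian $X_1$ and independent Gaussian noise.

Their second is a Lévy-driven stochastic volatility model. With zero drift and risk premium, as in their experiments, it has state $X_n=(v_n,\sigma_n^2)$ and takes the form

$$v_n=\rho v_{n-1}+\varepsilon_n,\qquad \sigma_n^2=cv_{n-1}+\varepsilon_n',\qquad Y_n\sim\mathcal N(0,\sigma_n^2).\tag{4}$$

Here $0<\rho<1$, $c>0$, $v_0\ge0$, and the $(\varepsilon_n,\varepsilon'_n)$ are independent and identically distributed pairs of positive variables. We require both variables to have moments of orders $p$ and $-p$ for some $p\in(0,1]$. This holds for their tempered stable specification: the means are finite, and the first term of their series (19) gives lower bounds that have a negative moment.

*Proposition 2.* In model (3), $S=O_P(T\log T)$. In model (4), $S=O_P\{T(\log T)^{5/2}\}$.

### 3.3. Components without noise

In their reply to the discussion, Andrieu *et al.* (2010) expected superlinear scaling for nearly deterministic states. Take $X_n=X\sim\mathcal N(0,I_d)$ for all $n$, and $Y_n\sim\mathcal N\{c_n(\theta)+X,I_d\}$ for arbitrary functions $c_n$.

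*Proposition 3.* If $d=1$, then $S=O_P(T)$. If $d\ge3$, then $S/T^{d/2}$ and its reciprocal are bounded in probability, whereas $V$ is of order $T^d$.

For $d\ge3$ the critical number of particles is therefore of order $T^{d/2}$. The asymptotic variance would suggest the square of this.

## 4. General results

### 4.1. The divergence of the extended target

For $2\le s\le\infty$ define

$$\kappa_s(y_{1:T})=\mathbb E\{R\,(\log R\wedge s)\mid Y_{1:T}=y_{1:T}\}.$$

Then $\kappa_\infty$ is the Kullback–Leibler divergence of $\tilde\pi^N$ from $\pi(\mathrm d\theta)\psi_\theta(\mathrm du)$. Since $R$ has conditional mean 1, $\kappa_s$ is the conditional mean of $\phi_s(R)$, where $\phi_s(r)=r(\log r\wedge s)-r+1$. For finite $s$, elementary calculus gives

$$\phi_s(r)\ge(\sqrt r-1)^2,\qquad \phi_s(r)\ge(s-1)\,r\,\mathbb I(r>e^s),\qquad\phi_s(r)\ge\tfrac17\,\mathbb I(r<\tfrac12).\tag{5}$$

*Theorem 1.* Under assumptions 1 and 2, for all $T,N\ge1$,

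(a) $\mathbb E(\kappa_\infty)=\mathbb E(R\log R)\le V/N$;

(b) $\mathbb E(\kappa_s)\le5\,\mathbb E\{(S/N)\wedge s\}$ for $2\le s<\infty$.

Part (a) turns the asymptotic variance into a bound that is valid for every $N$, with constant 1. Part (b) is informative even when $V=\infty$. The prior may be a point mass, so the theorem also controls the noise in the particle independent Metropolis–Hastings sampler.

### 4.2. The particle marginal Metropolis–Hastings update

*Assumption 3.* The prior and the proposal $q$ have Lebesgue densities on a Euclidean space. The proposal may depend on the data.

Let $\alpha_N$ and $\alpha_\infty$ be the equilibrium acceptance rates of the PMMH chain and the idealized chain. Let $\gamma$ be the spectral gap of the idealized chain, meaning the best constant in its Poincaré inequality. All three depend on the data. For a measurable function $h$ with values in $[0,1]$, put $\hat h_L=L^{-1}\sum_{i=1}^Lh\{\theta(i),X^*(i)\}$, the average over $L$ PMMH iterations. The next theorem is the main result of the paper.

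*Theorem 2.* Under assumptions 1–3, fix $2\le s<\infty$ and $0<\delta<1$, and put

$$\epsilon=\delta^{-1}\min\big[V/N,\ 5\,\mathbb E\{(S/N)\wedge s\}\big].$$

On a set of data sequences of probability at least $1-\delta$, the following statements hold for all $q$, $h$ and $L\ge1$.

(a) $\alpha_\infty-2\sqrt\epsilon\le\alpha_N\le\alpha_\infty$.

(b) If $\gamma>0$ and the chain starts from $\tilde\pi^N$, the mean-square error of $\hat h_L$ as an estimate of $\pi(h)$ is at most
$$\frac1\gamma\Big(\frac{e^s}L+\frac{5\epsilon}{s-1}\Big).$$

(c) Suppose that $\gamma>0$, that $\theta(0)$ has density at most $C_0$ with respect to $\pi$, and that the chain is initialized by an ordinary SMC run. Then the mean-square error is at most $C_0(15/L+17\epsilon)/\gamma$.

The horizon enters these bounds only through $V/N$ or $S/N$, and through the idealized chain. Letting $s$ grow slowly with $L$ in part (b) shows that the error tends to zero uniformly over all problems for which $S/N$ is tight and $\gamma$ is bounded below.

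### 4.3. A converse

*Theorem 3.* Under assumptions 1 and 2, for all $T,N\ge1$ and $k,\lambda\ge1$,

(a) $\mathbb E\{(S/N)\wedge1\}\le517\,\mathbb E\{(\sqrt R-1)^2\}+64\,T/N$;

(b) $\mathbb P\{S>\lambda(N+T)\}\le\tilde{\mathbb P}(R>k)+2/k+32k^5/\lambda$.

Thus $\mathbb E\{(\sqrt R-1)^2\}$ and $\mathbb E\{(S/N)\wedge1\}$ are comparable, up to universal constants and an additive term of order $T/N$.

*Corollary 1.* Consider any sequence of models, horizons and particle numbers satisfying assumptions 1 and 2, and assumption 3 wherever $\alpha_N$ appears. Limits are in $\mathbb P$-probability.

(a) If $S/N\to0$, then $R\to1$ and $\alpha_\infty-\alpha_N\to0$. Conversely, if $T/N\to0$ and $R\to1$, then $S/N\to0$.

(b) If $S/N$ is tight, then $\log R$ is tight under $\tilde{\mathbb P}$. The converse holds if $T/N$ is bounded.

(c) If $S/(N+T)\to\infty$, then $\alpha_N\to0$, whatever the proposals $q$.

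### 4.4. Stationary models

*Theorem 4.* Under assumption 2, suppose that $\theta$ is known, the bootstrap filter is used and $\{(X_n,Y_n)\}$ is stationary and ergodic. Suppose also that the family $\{a_n(X_n):1\le n\le T<\infty\}$ is uniformly integrable. Then $V/T$ has a finite limit $\bar v$. If $T\to\infty$ and $T/N\to c\in(0,\infty)$, the conditional law of $\log R$ given the data converges weakly, in probability, to $\mathcal N(-c\bar v/2,\,c\bar v)$.

By proposition 1 this applies, for example, to stationary linear Gaussian models with non-singular noise. With Fatou's lemma, it also shows that the bound in theorem 1(a) cannot be improved by more than a factor of 2.

### 4.5. The role of assumption 2

For individual data sequences, the asymptotic variance does not control $R$.

*Proposition 4.* There is a sequence of finite state models, data sequences and particle numbers for which the bootstrap filter satisfies $N^{-1}\sum_n\operatorname{var}_{\eta_n}(a_n)\to0$ and yet $R\to0$ in probability.

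## 5. Discussion and extensions

### 5.1. Discussion and connections to previous work

Linear scaling under uniform mixing is due to Cérou *et al.* (2011). Whiteley (2013) obtained it on non-compact spaces under drift and minorization conditions. Bérard *et al.* (2014) proved the log-normal law under strong regularity conditions, and that law underlies the tuning rules of Doucet *et al.* (2015) and Sherlock *et al.* (2015). These results allow misspecified data, which ours do not.

The closest precedent is Lindsten *et al.* (2015). For well-specified stationary models satisfying moment conditions, they controlled the particle Gibbs sampler with $N$ growing as a power of $T$ greater than 1; see also the discussion in Andrieu *et al.* (2018). More recently, Del Moral and Gerber (2026) have obtained time uniform filtering bounds for non-compact models. Golowich *et al.* (2026) have bounded the sampling error of SMC methods through $\chi^2$-divergences, with polynomial dependence on the horizon. We know of no earlier form of theorems 1 and 3 for general state space models.

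Several ingredients are borrowed.

- For $T=1$, theorem 1(a) is a standard $\chi^2$-information bound (see Goldfeld *et al.* (2020)), and corollary 1 resembles the importance sampling criterion of Chatterjee and Diaconis (2018).
- The martingale $H_n$ of Appendix B is classical (Del Moral, 2004), and truncation along a size-biased line follows Lyons *et al.* (1995).
- Grosse *et al.* (2015) exploited the fact that a simulated latent path is an exact posterior draw.
- The passage from theorem 1 to theorem 2 uses the comparison arguments of Andrieu and Vihola (2015) and Andrieu *et al.* (2022), and the weak Poincaré method of Röckner and Wang (2001).
- The integral $\ell_n$ in Appendix A is that of Shtarkov (1987).

The new step is inequality (14), together with its lower bound by means of the second martingale.

### 5.2. Extensions

The proofs of theorems 1 and 2 use only that $m_n(\varphi)$ has conditional mean $\zeta_n(\varphi)$ and conditional variance at most $\operatorname{var}_{\zeta_n}(\varphi)/N$. They therefore also cover residual and stratified resampling.

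Theorem 3 concerns the standard PMMH sampler. It does not restrict correlated or annealed variants (Deligiannidis *et al.*, 2018; Yıldırım *et al.*, 2018). We have not obtained a necessary and sufficient condition when $N\ll T$, and we do not know whether the logarithms in proposition 2 are needed. The treatment of misspecified models remains open.

## Appendix A: Calculations for the examples

Let $k_z(x)$ be the density of $z=y_{n:T}$ given $X_n=x$, and let $\eta$ be the law of $X_n$ given $Y_{1:n-1}$. For any measurable set $D$,

$$\mathbb E\{a_n(X_n)\mathbb I_D(X_n)\mid Y_{1:n-1}\}=\int\frac{\eta(k_z^2\,\mathbb I_D)}{\eta(k_z)}\,\mathrm dz\le\int\sup_{x\in D}k_z(x)\,\mathrm dz=:\ell_n(D),\tag{6}$$

with upper integrals where necessary. Hence

$$\mathbb P(S>t)\le\mathbb P(X_n\notin D\text{ for some }n\le T)+t^{-1}\sum_n\ell_n(D).\tag{7}$$

When the transitions have densities, conditioning on $X_{n+1}$ gives

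$$\ell_n(D)\le\iint\sup_{x\in D}\{g_n(y|x)f_{n+1}(x'|x)\}\,\mathrm dy\,\mathrm dx'.\tag{8}$$

For a smooth family of densities $p_t$ with Fisher information $I(t)$, the Cauchy–Schwarz inequality gives

$$\int\sup_{|t|\le r}p_t\le1+\int_{-r}^r\!\int|\partial_tp_t|\,\mathrm dt\le1+\int_{-r}^r\sqrt{I(t)}\,\mathrm dt.\tag{9}$$

### A.1. Proof of proposition 1

For part (a), take $D=\mathcal X$ in (6). Bound the supremum by a sum in the finite case, and use (8) in the other.

For part (b), let $\rho_i$ be the canonical correlations of $X_n$ and $Y_{n:T}$ given $Y_{1:n-1}$. In canonical co-ordinates,

$$\log a_n(X_n)=\tfrac12\sum_i\{\rho_i(Z_i^2-Z_i'^2)-\log(1-\rho_i^2)\}$$

with independent standard normal variables $Z_i,Z_i'$. So, for $0<p<1/\max_i\rho_i$,

$$\mathbb E\{a_n(X_n)^p\}=\prod_i(1-\rho_i^2)^{-p/2}(1-p^2\rho_i^2)^{-1/2}.$$

At $p=1$ this equals $\det P_{n|n-1}/\det P_{n|T}$.

Next, $P_{n|T}\succeq\operatorname{cov}(X_n|Y_{1:n},X_{n+1})=(P_{n|n-1}^{-1}+J)^{-1}$, where $J$ is the fixed Fisher information about $X_n$ in $(Y_n,X_{n+1})$. The ratio of determinants is thus at most $\det(I+P_{n|n-1}J)$. If this is bounded, the $\rho_i$ are bounded away from 1, and a moment of some order $p>1$ is bounded.

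### A.2. Proof of proposition 2

In model (3), $|X_n|\le|X_{n-1}|/2+20.5+|\varepsilon_n|$. With probability tending to 1, all states therefore lie in $D=[-r,r]$, where $r$ is a large multiple of $\sqrt{\log T}$. The Fisher information about $X_n=x$ in $(Y_n,X_{n+1})$ is $O(1+x^2)$. So (8) and (9) give $\ell_n(D)=O(r^2)$, and (7) applies.

In model (4), we have $\varepsilon_n\le v_n\le v_0+\max_{j\le T}\varepsilon_j/(1-\rho)$ and $\sigma_n^2\ge\varepsilon_n'$. By the moment condition, with probability tending to 1 all states lie in $D=[e^{-r},e^r]^2$, where $r=(2/p)\log T$.

Condition on the noise after time $n$. The observations $Y_{n:T}$ are then independent centred Gaussian variables. The first has variance $\sigma_n^2$, and $Y_{n+j}$ has variance $c\rho^{j-1}v_n+e_j$, where $e_j\ge\varepsilon'_{n+j}$ does not depend on $X_n$. The information about $\log\sigma_n^2$ is $\frac12$. Uniformly on $D$, the information about $\log v_n$ is at most

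$$\tfrac12\sum_{j\ge1}\{1\wedge(c\rho^{j-1}e^r/\varepsilon'_{n+j})\}^p,$$

which has mean $O(r)$. Apply (9) to the two factors of the conditional density and then average over the noise. This gives $\ell_n(D)=O(r\cdot r^{3/2})$, and (7) applies.

### A.3. Proof of proposition 3

The errors $X-\mathbb E(X|Y_{1:n-1})$ have the joint law of $B(1/n)$, where $B$ is a $d$-dimensional Brownian motion. With $Z_n=\sqrt n\,B(1/n)$,

$$a_n(X)=\{(T+1)/n\}^{d/2}\exp\{(|Z_n|^2-|Z_{T+1}|^2)/2\}.$$

The term $n=1$ gives the lower bound on $S$. As in Appendix A.1, $\mathbb E\{a_n(X)\}=\{(T+1)/n\}^d$, which gives the order of $V$.

For $2^j\le n<2^{j+1}$ we have $|Z_n|^2/2\le Q_j:=2^j\sup_{t\le2^{-j}}|B(t)|^2$. The $Q_j$ are identically distributed, and $\mathbb E(e^{pQ_0})<\infty$ for some $p\in(0,1)$. By subadditivity of $x\mapsto x^p$,

$$\mathbb E(S^p)\le C\sum_{2^j\le T}\{2^j(T/2^j)^{d/2}\}^p.$$

This is $O(T^p)$ for $d=1$ and $O(T^{pd/2})$ for $d\ge3$.

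### A.4. Proof of proposition 4

Let $T=2m$, $p=m^{-2}$ and $z=m^{1.1}$. At odd times the state is 1 with probability $p$ and 0 otherwise, independently of the past. At even times state 0 stays at 0, whereas state 1 moves to state 2 with probability $p$ and to state 3 otherwise. Give states $0,1,2,3$ the weights $1,1/p,z,0$. After scaling, these are the likelihoods of binary observations that all equal 1.

Direct substitution in (1) gives $\eta_n(a_n^2)=O(1+pz^2)=O(m^{0.2})$. Take $N=\lfloor m^{1.4}\rfloor$, so that $N^{-1}\sum_n\operatorname{var}_{\eta_n}(a_n)\to0$.

A particle can reach state 2 only if some particle was in state 1 at the previous time. So the probability that state 2 is ever visited is at most $m(Np)^2\to0$. Otherwise the estimate coincides with that for $z=0$, which has mean $(1-p)^m$. The true normalizing constant is $(1-p+pz)^m$, and the ratio of these two numbers is at most $(1+m^{-0.9})^{-m}\to0$.

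## Appendix B: Proofs

### B.1. Two martingales

Put $R_0=1$ and $R_n=\hat p_\theta(Y_{1:n})/p_\theta(Y_{1:n})$. Let $\mathcal F_n$ be generated by $\theta$, $Y_{1:n}$ and the particles up to time $n$. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and all of $Y_{1:T}$. Define

$$H_0=1,\qquad H_n=R_{n-1}\,m_n(a_n),$$

so that $H_T=R_T=R$.

Let $\varphi\ge0$ be a function of $x_{1:n}$. If it otherwise depends only on $(\theta,Y_{1:T})$, the unbiasedness of SMC estimates (Del Moral (2004), proposition 7.4.1) states that

$$\mathbb E\{R_{n-1}\zeta_n(\varphi)\mid\mathcal G_0\}=\eta_n(\varphi).\tag{10}$$

For any $\varphi$ and $n<T$, definition (1) gives

$$R_{n-1}m_n(a_n\varphi)=R_n\sum_kW_n^k\varphi(\xi_n^k)\frac{p_\theta(Y_{n+1:T}|\xi_n^k)}{p_\theta(Y_{n+1:T}|Y_{1:n})}=R_n\zeta_{n+1}(a_{n+1}\varphi).\tag{11}$$

Taking $\varphi=1$ shows that $H_{n-1}=R_{n-1}\zeta_n(a_n)$, so $(H_n)$ is a $(\mathcal G_n)$-martingale. Backward induction from time $T$ using (11) shows that, for $\mathcal G_n$-measurable $\varphi$,

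$$\tilde{\mathbb E}\{\varphi(X^*_{1:n})\}=\mathbb E\{R_{n-1}m_n(a_n\varphi)\}.\tag{12}$$

In particular $\tilde{\mathbb P}=H_n\mathbb P$ on $\mathcal G_n$. By (10) and (12), the law of $(\theta,X^*,Y_{1:T})$ under $\tilde{\mathbb P}$ is that of the model.

By assumption 2, the conditional density of $Y_{n+1:T}$ given $\mathcal F_n$ is $p_\theta(\cdot|Y_{1:n})$. Integrating the middle expression in (11) with $\varphi=1$ therefore gives $\mathbb E(H_n|\mathcal F_n)\le R_n$. Both sides have mean 1, so

$$\mathbb E(H_n|\mathcal F_n)=R_n.\tag{13}$$

Thus $(R_n)$ is an $(\mathcal F_n)$-martingale, and $\tilde{\mathbb P}=R_n\mathbb P$ on $\mathcal F_n$.

### B.2. Proof of theorem 1

Fix a finite $s\ge2$. We treat the two parts together.

- For part (a), assume that $V<\infty$ and put $B_n=\mathcal X^n$ and $\varphi_n=(a_n-1)^2$.
- For part (b), put $B_n=\{x_{1:n}:\sum_{j\le n}a_j(x_{1:j})\le sN\}$ and $\varphi_n=a_n^2\mathbb I_{B_n}$.

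In both cases $\operatorname{var}_{\zeta_n}(a_n\mathbb I_{B_n})\le\zeta_n(\varphi_n)$. The number $e=N^{-1}\sum_n\mathbb E\{\eta_n(\varphi_n)\}$ equals $V/N$ in the first case. In the second, it equals $N^{-1}\mathbb E\{\sum_n(a_n\mathbb I_{B_n})(X_{1:n})\}$, which is at most $\mathbb E\{(S/N)\wedge s\}$.

Let $J_0=1$ and $J_n=R_{n-1}m_n(a_n\mathbb I_{B_n})$. By (11), $\mathbb E(J_n|\mathcal G_{n-1})\le J_{n-1}$. Hence

$$\mathbb E(J_n^2|\mathcal G_{n-1})\le J_{n-1}^2+R_{n-1}^2\,\zeta_n(\varphi_n)/N.$$

Let $\bar R_n=\max_{0\le j\le n}R_j$. Dividing by $\bar R_{n-1}$ removes one factor $R_{n-1}$ from the last term, after which (10) applies:

$$\mathbb E(J_n^2/\bar R_{n-1})\le\mathbb E(J_{n-1}^2/\bar R_{n-1})+\mathbb E\{\eta_n(\varphi_n)\}/N.$$

Summing over $n$ gives

$$\mathbb E\Big(\frac{J_T^2}{\bar R_T}\Big)+\sum_{n=1}^T\mathbb E\Big\{J_n^2\Big(\frac1{\bar R_{n-1}}-\frac1{\bar R_n}\Big)\Big\}\le1+e.\tag{14}$$

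We now bound the left-hand side from below. Let $\Psi\ge0$ be bounded and $\mathcal F_n$-measurable, and zero where $R_n=0$; read $0/0$ as 0. From $J_n^2\ge2J_nR_n-R_n^2$, (12) and (13),

$$\mathbb E(J_n^2\Psi/R_n)\ge\mathbb E\{\Psi(2J_n-R_n)\}=\tilde{\mathbb E}(\Psi)-2\,\tilde{\mathbb E}\{\Psi\,\mathbb I(X^*_{1:n}\notin B_n)\}.\tag{15}$$

For the first term of (14), use $\Psi=R_T/\bar R_T$. For the $n$th term of the sum, use

$$\Psi_n=\{\log\bar R_n\wedge(s+1)\}-\{\log\bar R_{n-1}\wedge(s+1)\}.$$

This is non-zero only if $R_n=\bar R_n$. In that case $\Psi_n\le\bar R_n/\bar R_{n-1}-1$, so $\Psi_n/R_n\le1/\bar R_{n-1}-1/\bar R_n$, as required.

These choices of $\Psi$ add up to

$$\Xi=R/\bar R_T+\{\log\bar R_T\wedge(s+1)\}.$$

We have $\Xi\le s+2$, and $x\ge1+\log x$ gives $\Xi\ge1+(\log R\wedge s)$. Also $X^*_{1:n}\notin B_n$ implies that $X^*\notin B_T$. So (14) and (15) give

$$\mathbb E(\kappa_s)=\tilde{\mathbb E}(\log R\wedge s)\le e+2(s+2)\,\mathbb P(X_{1:T}\notin B_T).$$

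In part (a) the last term vanishes, and we let $s\to\infty$ by monotone convergence. In part (b) it equals $2(s+2)\mathbb P(S/N>s)$, which is at most $4\,\mathbb E\{(S/N)\wedge s\}$.

### B.3. Proof of theorem 2

By theorem 1 and Markov's inequality, $\kappa_2\le\kappa_s\le\epsilon$ with probability at least $1-\delta$. Fix such data. The symmetric measure

$$C(\mathrm d\theta,\mathrm d\theta')=\min\{\pi(\theta)q(\theta'|\theta),\,\pi(\theta')q(\theta|\theta')\}\,\mathrm d\theta\,\mathrm d\theta'$$

has mass $\alpha_\infty$ and marginals at most $\pi$. At equilibrium, the measure of accepted PMMH moves is

$$\min\{\pi(\theta)q(\theta'|\theta)R,\ \pi(\theta')q(\theta|\theta')R'\}\,\mathrm d\theta\,\mathrm d\theta'\,\psi_\theta\psi_{\theta'}\ \ge\ (R\wedge R')\,C\,\psi_\theta\psi_{\theta'}.\tag{16}$$

(a) Jensen's inequality gives $\alpha_N\le\alpha_\infty$. Since $R\wedge R'\ge1-(1-R)_+-(1-R')_+$, we have $\alpha_\infty-\alpha_N\le\mathbb E(|R-1|\mid Y_{1:T})$. This is at most $2\sqrt{\kappa_2}$ by the Cauchy–Schwarz inequality and (5).

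(b) Let $\alpha(\theta)$ be the idealized acceptance probability from $\theta$. Applying the Poincaré inequality to indicators of sets of small mass shows that $\gamma\le\alpha(\theta)\le1$ almost everywhere.

Let $F(\theta,u)$ take values in $[0,1]$, with mean $\bar F(\theta)$ and variance $\operatorname{var}_\theta(F)$ under $R\psi_\theta$. Then

$$\tfrac12\!\int(F-F')^2RR'\,C\psi_\theta\psi_{\theta'}=\tfrac12\!\int(\bar F-\bar F')^2\,\mathrm dC+\int\alpha(\theta)\operatorname{var}_\theta(F)\,\pi(\mathrm d\theta)\ge\gamma\operatorname{var}_{\tilde\pi^N}(F).$$

Put $K=e^s$ and $\beta=\tilde\pi^N(R>K)$. By (5), $\beta\le\epsilon/(s-1)$. When $R,R'\le K$ we have $R\wedge R'\ge RR'/K$. So, by (16), the Dirichlet form $\mathcal E$ of the PMMH kernel $P$ satisfies

$$\gamma\operatorname{var}_{\tilde\pi^N}(F)\le K\,\mathcal E(F)+\beta.$$

Apply this to $F_t=e^{-t(I-P)}h$. Its variance $v(t)$ satisfies $v'=-2\mathcal E(F_t)\le-2(\gamma v-\beta)/K$. Hence $v(t)\le\frac14e^{-2\gamma t/K}+\beta/\gamma$.

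For $z\in[-1,1]$ and $x=L(1-z)$,

$$\frac1{L^2}\sum_{i,j=1}^Lz^{|i-j|}\le1\wedge\frac2x\le\frac{5(1-e^{-2x})}{2x}=\frac5L\int_0^Le^{-2t(1-z)}\,\mathrm dt.$$

The spectral theorem now gives $\operatorname{var}(\hat h_L)\le5L^{-1}\int_0^Lv(t)\,\mathrm dt\le(K/L+5\beta)/\gamma$.

(c) The initial law is at most $C_0\,\pi(\mathrm d\theta)\psi_\theta(\mathrm du)$. On $\{R\ge\frac12\}$ it is therefore at most $2C_0\tilde\pi^N$. By (5), the complement has probability at most $7C_0\epsilon$. Use the bound of part (b) with $s=2$, which is valid because $\kappa_2\le\epsilon$, and note that $2e^2<15$ and $\gamma\le1$.

### B.4. Proofs of theorem 3 and corollary 1

*A one-step inequality.* Let $b,b^1,\dots,b^N$ be independent and identically distributed non-negative variables with mean 1. Let $B$ be the average of $b^1,\dots,b^N$. We claim that

$$\mathbb E\{b^2/(N+b)\}\le8\,\mathbb E\{(\sqrt B-1)^2\}+2/N.\tag{17}$$

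The variable $B'=B-(b^1-1)/N$ has mean 1 and is independent of $b^1$. By exchangeability, and then Jensen's inequality in $B'$,

$$\mathbb E\frac{(B-1)^2}{B+1}=2\,\mathbb E\frac{1-b^1}{1+B}=2\,\mathbb E\frac{(b^1-1)^2}{N(1+B)(1+B')}\ge\mathbb E\frac{(b-1)^2}{2N+b-1}.$$

The second equality subtracts $2\,\mathbb E\{(1-b^1)/(1+B')\}=0$. The left-hand side is at most $2\,\mathbb E\{(\sqrt B-1)^2\}$. Now (17) follows from $b^2\le2(b-1)^2+2$ and $2N+b-1\le2(N+b)$.

*Summation over time.* Put $b_n=a_n/\zeta_n(a_n)=a_nR_{n-1}/H_{n-1}$ if $H_{n-1}>0$, and $b_n=1$ otherwise. Then $H_n=H_{n-1}m_n(b_n)$. By (12), the law of $X^*_{1:n}$ given $\mathcal G_{n-1}$ under $\tilde{\mathbb P}$ is $b_n\zeta_n$.

Let $\varrho_n=\mathbb E[\{\sqrt{m_n(b_n)}-1\}^2|\mathcal G_{n-1}]$ and $\varrho=\mathbb E\{(\sqrt R-1)^2\}\le2$. Then

$$\sum_n\mathbb E(\sqrt{H_{n-1}}\,\varrho_n)=2\sum_n\mathbb E(\sqrt{H_{n-1}}-\sqrt{H_n})=\varrho.$$

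For $K\ge1$, let $\Gamma$ be the event that $H_n\le K$ and $R_n\ge1/K$ for all $n$. Write $a_n^*$ and $b_n^*$ for the values of $a_n$ and $b_n$ at $X^*_{1:n}$. On $\Gamma$ we have $a_n^*\le K^2b_n^*$, $\tilde{\mathbb P}$-almost surely. Because $X^*_{1:n}$ is one of the particles, we also have $a_n^*/N\le H_n/R_{n-1}\le K^2$ there. Hence $a_n^*/N\le2K^2b_n^*/(N+b_n^*)$ on $\Gamma$, and (17) gives

$$\tilde{\mathbb E}\Big(\mathbb I_\Gamma\sum_n\frac{a_n^*}N\Big)\le2K^2\sum_n\mathbb E\Big\{H_{n-1}\mathbb I(H_{n-1}\le K)\Big(8\varrho_n+\frac2N\Big)\Big\}\le16K^{5/2}\varrho+\frac{4K^2T}N.\tag{18}$$

Under $\tilde{\mathbb P}$, the sum $\sum_na_n^*$ has the law of $S$.

*Theorem 3(a).* Take $K=4$. Let $\tau$ be the first time that $H_n>4$. By optional stopping and the convexity of $(\sqrt x-1)^2$,

$$\tilde{\mathbb P}(\tau\le T)=\mathbb E(H_\tau;\tau\le T)\le4\,\mathbb E\{(\sqrt{H_{\tau\wedge T}}-1)^2\}\le4\varrho.$$

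Likewise $\tilde{\mathbb P}(\min_nR_n<\frac14)\le\varrho$, since $x\le(\sqrt x-1)^2$ for $x<\frac14$. Adding these two bounds to (18) proves the claim.

*Theorem 3(b).* Let $(G_n)$ be either $(H_n)$ or $(R_n)$. Optional stopping, and the maximal inequality $\mathbb P(\max_nG_n>K)\le1/K$, give

$$\tilde{\mathbb P}(\min_nG_n<1/K)\le1/K,\qquad\tilde{\mathbb P}(\max_nG_n>K)\le\tilde{\mathbb P}(R>\sqrt K)+1/\sqrt K.\tag{19}$$

Take $K=k^2$. The right-hand side of (18) is at most $32k^5(1+T/N)$, and Markov's inequality completes the proof.

*Corollary 1.* The direct statements in parts (a) and (b) follow from theorem 1(b), theorem 2(a), (5) and $\tilde{\mathbb P}(R<1/k)\le1/k$. The converses follow from theorem 3; in part (a), $R\to1$ implies that $\varrho\to0$ because $\mathbb E(R)=1$.

In part (c), theorem 3(b) implies that $\tilde{\mathbb P}(R\le k)\to0$ for every $k$. Bound the minimum in (16) by its first argument when $R\le k$, and by its second otherwise. This gives $\mathbb E(\alpha_N)\le\tilde{\mathbb P}(R\le k)+1/k$.

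### B.5. Proof of theorem 4

*Step 1: a stationary approximation.* Extend the process to all integer times. Let $\mathbb P^\times$ make $(X_0,Y_{-\infty:-1})$ and $Y_{0:\infty}$ independent while keeping their marginal laws. The ratios $\Lambda^k=p(Y_{0:k}|X_0)/p(Y_{0:k})$ form the density martingale of $\mathbb P$ with respect to $\mathbb P^\times$. Its second moments are values of $\mathbb E\{a_1(X_1)\}$, so they are bounded. Hence $\mathbb P$ has a density $\Lambda=\lim_k\Lambda^k$.

The ratios $p(Y_{0:k}|Y_{-l:-1})/p(Y_{0:k})=\mathbb E^\times(\Lambda|Y_{-l:k})$ converge in $L^1(\mathbb P^\times)$ as $k,l\to\infty$. Both limits are positive $\mathbb P$-almost surely. Therefore

$$p(Y_{0:k}|X_0)/p(Y_{0:k}|Y_{-l:-1})\to\bar a_0>0$$

in $\mathbb P$-probability, and in $L^1(\mathbb P)$ by uniform integrability. Let $\bar a_n$ be the shifts of $\bar a_0$.

Write $a_n^{(k)}$ for function (1) computed with horizon $n+k$. Both $a_n$ and $a_n^{(k)}$ integrate to 1 under $\eta_n$, so

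$$\mathbb E\{\eta_n(|a_n-a_n^{(k)}|)\}=2\,\mathbb E[\{1-a_n^{(k)}(X_n)/a_n(X_n)\}_+].$$

It follows that

$$\lim_{k\to\infty}\ \sup_{T}\ \sup_{k<n\le T-k}\big[\mathbb E|a_n(X_n)-\bar a_n|+\mathbb E\{\eta_n(|a_n-a_n^{(k)}|)\}\big]=0.\tag{20}$$

In particular $V/T\to\bar v=\mathbb E(\bar a_0)-1$.

*Step 2: the two martingales are close at most times.* By theorem 1(a), the variables $R$ are uniformly integrable. Split $R$ into $R\wedge K$ and $(R-K)_+$, and use the orthogonality of martingale increments for the first part. This gives

$$T^{-1}\sum_n\mathbb E|R_n-R_{n-1}|\le K/\sqrt T+2\,\mathbb E\{(R-K)_+\},$$

so the left-hand side tends to 0. Since $R_{n-1}\zeta_n(a_n^{(k)})=\mathbb E(R_{n+k}|\mathcal G_{n-1})$, equation (10) gives

$$\mathbb E|H_{n-1}-R_{n-1}|\le\mathbb E\{\eta_n(|a_n-a_n^{(k)}|)\}+\mathbb E|R_{n+k}-R_{n-1}|.$$

By (20), the average of the left-hand side over $n$ tends to 0.

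Let $\Gamma_K$ be the event that all $H_n$ and $R_n$ lie in $[1/K,K]$. By (19), $\tilde{\mathbb P}(\Gamma_K)\to1$ as $K\to\infty$, uniformly in $T$. On $\Gamma_K$ we have $\tilde{\mathbb P}\le K\mathbb P$ and $b_n^*=a_n^*R_{n-1}/H_{n-1}$. Hence, for each $\lambda$,

$$T^{-1}\sum_n\tilde{\mathbb E}\,|(b_n^*\wedge\lambda)-(a_n^*\wedge\lambda)|\to0.\tag{21}$$

*Step 3: the conditional variances.* Write $\zeta_n(b_n^2)=t_n+r_n$, where, $\tilde{\mathbb P}$-almost surely,

$$t_n=\zeta_n\{b_n(b_n\wedge\lambda)\}=\tilde{\mathbb E}(b_n^*\wedge\lambda\mid\mathcal G_{n-1}),\qquad r_n=\zeta_n\{b_n(b_n-\lambda)_+\}.$$

Cut time into blocks of length $k$. Centre each block sum of the $t_n$ at its conditional $\tilde{\mathbb P}$-mean given the $\mathcal G$-past of the block. The centred sums are bounded martingale differences, so their total is $o(T)$ in $L^1(\tilde{\mathbb P})$.

The conditional means equal those of the block sums of $b_n^*\wedge\lambda$. Apply (21), (20) and the $L^1$ ergodic theorem, letting $T\to\infty$ and then $k\to\infty$. This yields $T^{-1}\sum_nt_n\to\mathbb E(\bar a_0\wedge\lambda)$ in $L^1(\tilde{\mathbb P})$.

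For the remainder,

$$\tilde{\mathbb E}(r_n;\,R_{n-1}\le K^2H_{n-1})\le\mathbb E[\{K^2a_n(X_n)-\lambda\}_+],$$

which is uniformly small for large $\lambda$. So, in $\tilde{\mathbb P}$-probability, $T^{-1}\sum_nr_n\to0$ as $T\to\infty$ and then $\lambda\to\infty$. Consequently $T^{-1}\sum_n\zeta_n(b_n^2)\to1+\bar v$.

Under $\mathbb P$, the variables $d_n=m_n(b_n)-1$ are martingale differences and $R=\prod_n(1+d_n)$. Their conditional variances are $\chi_n=\{\zeta_n(b_n^2)-1\}/N$. Splitting $b_n$ at level $\lambda$, and using a fourth moment for the bounded part, gives

$$l_n(u):=\mathbb E\{d_n^2\,\mathbb I(|d_n|>u)\mid\mathcal G_{n-1}\}\le48\lambda^4/(uN)^2+4r_n/N.$$

Therefore, in $\tilde{\mathbb P}$-probability,

$$\sum_n\chi_n\to c\bar v,\qquad\sum_nl_n(u)\to0\quad\text{for every }u>0.\tag{22}$$

*Step 4: return to $\mathbb P$.* Let $\nu$ be the first $n$ at which $\sum_{j\le n}\chi_j>c\bar v+1$ or $\sum_{j\le n}l_j(u_T)>u_T$. Choose $u_T\to0$ so slowly that $\tilde{\mathbb P}(\nu\le T)\to0$.

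Under $\mathbb P$, the differences $d_n\mathbb I(n<\nu)$ have bounded total variance, and their largest modulus tends to 0 in probability. So $\log H_{(\nu-1)\wedge T}$ is tight. Since $\{\nu=n\}\in\mathcal G_{n-1}$,

$$\mathbb P(\nu\le T,\ H_{\nu-1}\ge1/K)\le K\,\tilde{\mathbb P}(\nu\le T)\to0.$$

Hence $\mathbb P(\nu\le T)\to0$, and $\log R$ is tight under $\mathbb P$. Every event $E$ satisfies $\mathbb P(E)\le K\tilde{\mathbb P}(E)+\mathbb P(R<1/K)$, so (22) also holds in $\mathbb P$-probability.

For a martingale difference array, conditions (22) imply that $\sum_nd_n$ converges in law to $\mathcal N(0,c\bar v)$, and that $\sum_nd_n^2\to c\bar v$ and $\max_n|d_n|\to0$ in probability (Hall and Heyde (1980), corollary 3.1 and theorem 2.23). Expanding $\log R=\sum_n\log(1+d_n)$ gives the stated limit.

Finally, the data are $\mathcal G_0$-measurable. Every subsequence has a further subsequence along which (22) holds conditionally on almost every data sequence. The same argument then gives the conditional statement.
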